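\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{fullpage,parskip}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Maj}{Maj}

\title{How Many MDPs Can Be Unmixed When the Policies Are Arbitrary?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
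We study unlabeled trajectories from a mixture of $K$ Markov decision processes (MDPs) whose actions were chosen by unknown policies that may depend on both the hidden label and the history. With $A\ge2$ actions and $b$ possible successors per state-action pair, identifiability has a sharp threshold at $K^*=(Ab-1)/(A-1)$. For almost every mixture with $K<K^*$, a fixed trajectory length identifies the models under all exploring policies, and a polynomial-time variant of EM estimates them from $N$ trajectories at rate $N^{-1/2}$. With dense transitions, six steps identify them under almost all policies. For almost every mixture with $K\ge K^*$, no finite length identifies the models: an open set of mixtures produces exactly the same data. The identifiable range can extend past linear independence of the next-state distributions. With two actions it contains every $K\le 2b-2$.
\end{abstract}

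\section{Introduction}

Logged decision data often come from a population with a few hidden types, each with its own dynamics. \citet{ktt} model such data as a mixture of MDPs, and learn the mixture by estimating subspaces, clustering trajectories and refining with EM. Their Remark~1 stresses how little they ask of the behaviour policies: some state-action pair at which the models differ has to be visited often. Their policies are nevertheless stationary and Markov. A clinician who knows something about a patient that is missing from the record, and who adjusts the treatment to the responses so far, follows a policy that depends on the label \emph{and} on the history. Such a policy has free parameters at every history, so longer trajectories bring new unknowns along with new equations. It is not clear which side wins.

Three lines of work bear on this. The first learns mixtures whose components are Markov. \citet{ks} and \citet{hs} prove identification from a few periods under rank conditions, \citet{gkv} and \citet{st} give algorithms for three-state trails, and \citet{lee} obtain near-optimal clustering error for uncontrolled chains. With history-dependent policies the components are no longer Markov, and these results do not apply.

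The second is the econometrics of panel data with heterogeneous feedback \citep{chamberlain}, which contains the closest earlier work. \citet{bdg23} show that the coefficient of a binary choice model with a predetermined binary covariate is not identified at any panel length when three particular functions of the type are linearly independent. For the logit this happens as soon as there are three types. \citet{bdg25} characterize the moment conditions that are valid under every feedback process in a general nonlinear model. They point out that such moments may not exist, and may fail to identify the parameter when they do. To our knowledge, neither issue has been settled for finite mixtures with unrestricted transition kernels.

The third is causal inference with proxies \citep{miao,tsm}, which inverts the matrix of observation probabilities given the hidden variable. Applied to a transition with $b$ possible outcomes, this requires $K\le b$.

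We ask the following question.

\textit{If the policies may depend on the hidden label and on the whole history, for which $K$ do trajectories of finite length determine the $K$ MDPs?}

\subsection{Summary of Contributions}

\begin{thm*}[Informal]
A generic mixture of $K$ MDPs, with $A$ actions and $b$ successors per state-action pair, is identifiable from trajectories of some finite length if and only if
\[
K<K^*:=\frac{Ab-1}{A-1}=b+\frac{b-1}{A-1}.
\]
\end{thm*}

For dense MDPs with $S$ states and two actions, $2S-2$ components can be identified and $2S-1$ cannot. For a gridworld on a torus in which each of four moves can slip to any of the four neighbours, four components can be identified and five cannot, however large the grid. We also prove the following.
\begin{itemize}
\item Below the threshold, a clustering step followed by a corrected EM iteration has error $O(N^{-1/2})$ at a trajectory length that does not grow with $N$. It needs no mixing assumption and no model of the policies (Theorem~\ref{thm:est}).
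\item Below the threshold, six transitions identify a dense mixture under almost all policies (Theorem~\ref{thm:short}). No length independent of the mixture works for all exploring policies (Proposition~\ref{prop:swap}).
\item We give a linear-algebraic condition under which every nearby mixture with the same subspaces, in the sense of \citet{ktt}, produces the same data (Theorem~\ref{thm:nonid}). It holds generically for $K\ge K^*$, and also for some mixtures of two MDPs that satisfy their assumptions.
\end{itemize}

\section{Background and Problem Setup}

There are $S$ states, $A\ge2$ actions and $K\ge2$ labels. Each pair $x=(s,a)$ has a set $B(x)$ of $b\ge2$ possible successors, and the resulting directed graph on the states is strongly connected. The \emph{dense} case is $b=S$.

Let $\cP$ be the set of tuples $P=(P_1,\dots,P_K)$ of kernels with $P_k(\cdot\mid x)$ supported in $B(x)$. It is a product of simplices, and ``almost every'' refers to Lebesgue measure on it. Let $p_{\min}$ be the least $P_k(y\mid x)$ with $y\in B(x)$. Put
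\[
\|P-Q\|=\max_{k,x}\|P_k(\cdot\mid x)-Q_k(\cdot\mid x)\|_1,
\]
and let $d(P,Q)$ be the minimum of this quantity over relabelings of $Q$.

A \emph{history} of length $t$ is a sequence $h=(s_0,a_0,\dots,a_{t-1},s_t)$ with $s_{i+1}\in B(s_i,a_i)$. A \emph{design} consists of a joint law $\nu(k,s_0)$ for the label and the starting state, together with policies $\pi_k(a\mid h)$. To generate a trajectory, draw $(k,s_0)\sim\nu$, and then alternately draw $a_t\sim\pi_k(\cdot\mid h)$ and $s_{t+1}\sim P_k(\cdot\mid s_t,a_t)$. We observe $N$ independent trajectories of length $T$, without their labels. The design is unknown.

Fix the true $P$ and the true design. The \emph{identified set} $\cI_T$ consists of all $Q\in\cP$ that give the same law to a trajectory of length $T$ under some design. We call such a $Q$ a \emph{rival}, and we put no restriction on its design. Let
\[
\rad_T=\sup_{Q\in\cI_T}d(P,Q).
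\]
The models are \emph{identified} at length $T$ if $\rad_T=0$.

A label that never takes an action reveals nothing about that action, so some coverage is necessary. Our main theorem uses the following form.

\begin{assumption}[Exploration]\label{as:explore}
The true design is \emph{$\rho$-exploring}: all the probabilities $\nu(k,s)$ and $\pi_k(a\mid h)$ are at least $\rho>0$.
\end{assumption}

The algorithm needs less. Let $\Omega_1$ denote the first $T_1\le T$ transitions of a trajectory.

\begin{assumption}[Visibility]\label{as:visible}
The following hold for parameters $\alpha,\Delta>0$ and $0<\eta\le1/2$.
\begin{enumerate}
\item For every label $j$ and pair $x$, we have $\alpha_{j,x}:=\Pr(k=j,\ x\text{ is visited in }\Omega_1)\ge\alpha$.
\item Some pair $x_*$ has $\|P_j(\cdot\mid x_*)-P_l(\cdot\mid x_*)\|_2\ge\Delta$ for all $j\ne l$. With probability at least $1-\eta/2$, it is visited in $\Omega_1$ at least $m:=\lceil400\Delta^{-2}\log(2/\eta)\rceil$ times.
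\end{enumerate}
\end{assumption}

\begin{remark}\textbf{Are both kinds of dependence needed for a threshold?}
Yes. Suppose the true design is exploring and the $P_k$ are distinct. If all policies, true and rival, must be stationary and Markov, the data form a hidden Markov model with $KSA$ states. Its first $2KSA$ symbols determine its whole law \citep{paz}, and long-run transition frequencies then determine the $P_k$, for every $K$. If instead the policies may use the history but not the label, they can be read off the data and replaced by the uniform policy through reweighting. This reduces to the first case.
\end{remark}

\section{Algorithm}

\subsection{Setup and Notation}

We write $\one$ for an all-ones vector and $\e_i$ for a coordinate vector. Let $M_x$ be the $b\times K$ matrix with columns $P_k(\cdot\mid x)$, and let $D_{x,y}=\operatorname{diag}(P_k(y\mid x))_{k\le K}$. A superscript $Q$ means that $Q$ replaces $P$.

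The column space $V_x$ of $M_x$ is the subspace estimated by \citet{ktt}. We also need the row space $R_x\subseteq\R^K$ and the intersections
\[
W_s=\bigcap_a R_{s,a}.
\]
A vector $\phi$ lies in $W_s$ exactly when some function of one transition from $s$ has mean $\phi_k$ under each label $k$, whichever action is taken. We always have $\one\in W_s$.

We split a trajectory of length $T=T_1+2n$ into $\Omega_1$ and a second segment $\Omega_2$, made of $n$ blocks of two transitions, where $n$ is odd. Let $I_x$ indicate that $x$ is visited in $\Omega_1$, and let $Y_x$ be the state that follows the first visit. If $x_*$ is visited at least $m$ times in $\Omega_1$, let $\hat p$ be the empirical distribution of the states that follow the first $m$ visits. The average over the $N$ trajectories is written $\hE$.

\subsection{Overview}

We keep the outline of \citet{ktt}: use two segments, cluster, and refine by alternating E-steps and M-steps. The change is in the E-step. The true posterior of the label involves the unknown policies. We replace it by a signed weight, computed from $\Omega_2$, that is exactly unbiased for the label indicator under every policy.

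\subsection{Label Scores}

Let $\sigma_{jk}=1$ if $j=k$ and $\sigma_{jk}=-1$ otherwise. For a candidate $Q$, a state $s$ and a label $j$, consider the linear system
\begin{equation}\label{eq:system}
\begin{aligned}
\sum_{y'}Q_k(y'\mid y,a')\,g(s,a,y,a',y')&=\phi_k(a,y) &&\text{for all }k,\ a,\ y\in B(s,a),\ a',\\
\sum_{y}Q_k(y\mid s,a)\,\phi_k(a,y)&=\sigma_{jk} &&\text{for all }k,\ a,
\end{aligned}
\end{equation}
in the unknowns $g$ and $\phi$. Taking the minimum-norm solution for each $s$ defines a function $g^Q_j$ of two consecutive transitions, which we call a \emph{label score}. If the kernels are $Q$, then conditioning twice shows that under every design
\begin{equation}\label{eq:score}
\E\big[g_j^Q(s_t,a_t,s_{t+1},a_{t+1},s_{t+2})\ \big|\ k,s_0,a_0,\dots,s_t,a_t\big]=\sigma_{jk}.
\end{equation}

\begin{definition}
Let $\kappa,\Lambda\ge1$. We call $P$ \emph{$(\kappa,\Lambda)$-regular} if $p_{\min}\ge1/\Lambda$ and, for all $Q\in\cP$ with $\|Q-P\|\le1/\Lambda$, the systems \eqref{eq:system} are solvable and
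\[
\|g_j^Q\|_\infty\le\kappa,\qquad \|g_j^Q-g_j^P\|_\infty\le\Lambda\|Q-P\|\qquad\text{for all }j.
\]
We call $P$ \emph{opaque} if $p_{\min}>0$ and $W_s=\R\one$ for every state $s$.
\end{definition}

\subsection{Clustering and Refinement}

For $z\in[0,1]^n$, let $\Maj(z)$ be the probability that most of $n$ independent coins with biases $z_1,\dots,z_n$ land heads. It can be computed in $O(n^2)$ operations. Define
\begin{equation}\label{eq:weights}
z^Q_{j,i}=\frac12+\frac{g_j^Q(\text{block }i\text{ of }\Omega_2)}{4\kappa},\qquad
\theta=\Maj\Big(\Big(\frac12-\frac1{4\kappa}\Big)\one\Big),\qquad
G_j^Q=\frac{\Maj(z_j^Q)-\theta}{1-2\theta}.
\end{equation}
Given weights $w_1,\dots,w_K$ for each trajectory, the M-step returns
\begin{equation}\label{eq:mstep}
Q_j(\cdot\mid x)=\frac{\hE[w_jI_x\e_{Y_x}]}{\hE[w_jI_x]}.
\end{equation}

\begin{algorithm}[h]
\caption{Clustering and corrected EM}\label{alg}
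\begin{algorithmic}[1]
\STATE \textbf{Input:} the trajectories and $K,x_*,\Delta,m,\kappa,n$.
\STATE Form a pool of the trajectories for which $\hat p$ is defined. Compare them by the $\ell_2$ distance between their vectors $\hat p$.
\FOR{$j=1,\dots,K$}
\STATE Pick a member of the pool with the most members within distance $\Delta/5$.
\STATE Move all members within distance $2\Delta/5$ of it from the pool to cluster $j$.
\ENDFOR
\STATE Compute $Q^{(0)}$ from \eqref{eq:mstep}, with $w_j$ the indicator of cluster $j$.
\FOR{$i=1,\dots,\lceil\log_2N\rceil$}
\STATE Compute $Q^{(i)}$ from \eqref{eq:mstep}, with $w_j=G_j^{Q^{(i-1)}}$.
\ENDFOR
\STATE Return the last iterate $\widehat P$.
\end{algorithmic}
\end{algorithm}

The number of arithmetic operations is polynomial in $N,T,K,S$ and $A$.

\begin{remark}\textbf{Why is there no gap between the segments?}
A gap helps when the past is forgotten, and a history-dependent policy need not forget anything. We rely on \eqref{eq:score} instead, which holds conditionally on the entire past.
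\end{remark}

\section{Analysis}

\begin{thm}[Identifiability Threshold]\label{thm:main}
For almost every $P\in\cP$ and every $\rho>0$, there are constants $T_0,c,C>0$, depending only on $P$ and $\rho$, such that the following hold for every $\rho$-exploring design.
\begin{enumerate}
\item[(a)] Let $K<K^*$ and $T\ge T_0$. Then $\rad_T=0$. If $N\ge C\log(2/\delta)$, then Algorithm~\ref{alg}, tuned as in Theorem~\ref{thm:est}, achieves $d(\widehat P,P)\le C\sqrt{\log(2/\delta)/N}$ with probability at least $1-\delta$.
\item[(b)] Let $K\ge K^*$. For every $T\ge1$, the set $\cI_T$ contains all $Q\in\cP$ with $\|Q-P\|\le e^{-CT}$. For $T\ge T_0$, we also have $\rad_T\le e^{-cT}$.
\end{enumerate}
\end{thm}

\begin{proof}
We check Assumption~\ref{as:visible} and then apply the theorems below. For almost every $P$ we have $p_{\min}>0$, and any fixed pair $x_*$ separates the labels by some $\Delta>0$. By strong connectivity, given the label and the past, any given pair is visited in the next $S$ transitions with probability at least $q=(\rho p_{\min})^S$. So we may take $\alpha=\rho q$, and the number of visits to $x_*$ stochastically dominates a $\mathrm{Binomial}(\lfloor T_1/S\rfloor,q)$ variable. By the Chernoff bound there is $c'>0$ such that, for large $T_1$, Assumption~\ref{as:visible} holds for every $\eta\in[e^{-c'T_1},1/2]$.

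Part (a) now follows from Theorem~\ref{thm:generic}(a) and Theorem~\ref{thm:est}(b,c). The ball in part (b) comes from Theorems~\ref{thm:generic}(b) and~\ref{thm:nonid}. The upper bound is Theorem~\ref{thm:est}(a) with $T_1=T$ and $\eta=e^{-c'T}$.
\end{proof}

\subsection{Techniques and Proofs}

The value of $K^*$ comes from a dimension count. The observer's posterior on the label has $K-1$ degrees of freedom. A label-dependent policy can split it into any posteriors, one per action, that have the right average. This is the splitting lemma of \citet{am}. When $K>b$, each of these $A$ posteriors can move in $K-b$ directions without changing the distribution of the next state. If $A(K-b)\ge K-1$, which is the condition $K\ge K^*$, a rival can hide any small discrepancy in those directions at every step.

When $A(K-b)<K-1$, the count may leave just one nonconstant function of the label that can be estimated without bias. We show that a second transition turns this one function into all functions of the label. This gives valid moment equations, but they can have spurious solutions under some policies. The majority transform \eqref{eq:weights} deals with that. It is affine in each score, so it preserves exact unbiasedness, and its sensitivity to $Q$ is exponentially small in $n$. The refinement is therefore a contraction for all policies at once.

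\subsection{Generic Mixtures}

\begin{thm}[Generic Dichotomy]\label{thm:generic}
For almost every $P\in\cP$:
\begin{enumerate}
\item[(a)] if $K<K^*$, then $P$ is $(\kappa,\Lambda)$-regular for some $\kappa,\Lambda$;
\item[(b)] if $K\ge K^*$, then $P$ is opaque and $V_x=\R^{B(x)}$ for every $x$.
\end{enumerate}
\end{thm}

For $b<K<K^*$, the subspaces $V_x$ are generically the whole space, and no matrix $M_x$ has a left inverse. The mixture is identifiable all the same.

\subsection{Non-Identification}

\begin{thm}[Observational Equivalence]\label{thm:nonid}
Let $P$ be opaque and $\rho>0$. There is $C=C(P,\rho)$ such that the following holds for every $T\ge1$ and every $\rho$-exploring design. If $Q\in\cP$ satisfies $\|Q-P\|\le e^{-CT}$ and $Q_k(\cdot\mid x)\in V_x$ for all $k,x$, then $Q\in\cI_T$. The rival design can be chosen to be $(\rho/3)$-exploring, with the same $\nu$.
\end{thm}

This applies even when the true policies are uniform, as long as the observer does not know that. Opacity extends the linear independence condition of \citet{bdg23}, and their three types agree with $K^*=3$ at $A=b=2$. They argue through the Jacobian at a regular parameter point, whereas we construct the rival and bound the size of the ball.

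\begin{remark}\textbf{Can two MDPs be opaque?}
Yes. Suppose that $p_{\min}>0$ and that each state has an action, such as waiting, whose effect is the same under all labels. Its row space is $\R\one$, so $P$ is opaque for every $K\ge2$. Such a mixture is not generic, but it can satisfy the mixing and separation assumptions of \citet{ktt}. Near $P$, the data then impose no constraint beyond the subspaces $V_x$.
\end{remark}

\subsection{Model Estimation}

\begin{thm}[Estimation Guarantee]\label{thm:est}
Suppose Assumption~\ref{as:visible} holds with $\eta<\alpha/2$.
\begin{enumerate}
\item[(a)] We have $\rad_T\le4\eta/\alpha$.
\end{enumerate}
Suppose in addition that $P$ is $(\kappa,\Lambda)$-regular, that $T=T_1+2n$ with $n$ odd, and that
\begin{equation}\label{eq:tuning}
e^{-n/(8\kappa^2)}\le\eta=\frac{\alpha}{200\,n\Lambda}.
\end{equation}
\begin{enumerate}
\item[(b)] We have $\rad_T=0$.
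\item[(c)] Put $\ell=b+\log(KSA/\delta)$. There is a universal constant $C$ such that, if $N\ge Cn^2\Lambda^2\ell/\alpha$, then with probability at least $1-\delta$,
\[
d(\widehat P,P)\le C\sqrt{\frac{\ell}{\alpha N}}.
\]
\end{enumerate}
\end{thm}

Condition \eqref{eq:tuning} can be met with $n=O(\kappa^2\log(\kappa\Lambda/\alpha))$. The error bound is the usual one for estimating distributions on $b$ points from $\alpha N$ \emph{labeled} samples each. The constants $\kappa$ and $\Lambda$ affect only the required length and sample size.

\subsection{Short Trajectories}

Let $t_*$ be the least $t$ such that every state is the endpoint of at least $A^2b^3$ histories of length $t$. If every state lies in exactly $Ab$ of the sets $B(x)$, as in the dense case and on the torus, there are $(Ab)^t$ such histories, so $t_*\le3$. In general $t_*\le S+2$ (Appendix~\ref{app:short}).

\begin{thm}[Identification from Short Trajectories]\label{thm:short}
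Let $K<K^*$ and $T\ge t_*+3$. For almost every $P$, we have $\rad_T=0$ under almost every design of length $T$. In particular, $T=6$ suffices in the dense case.
\end{thm}

The restriction to almost every design cannot be dropped, and $T_0$ in Theorem~\ref{thm:main} must depend on $P$. The next result shows both, since $2<K^*$ always holds.

\begin{prop}[Swapping Labels at One Action]\label{prop:swap}
Let $K=2$ and $p_{\min}>0$, and write the kernels as $P_\pm(y\mid x)=\bar P(y\mid x)(1\pm\beta(x,y))$. Let $Q$ be obtained by exchanging the two labels at the pairs $(s,1)$ and nowhere else. If $\|\beta\|_\infty\le2^{-T-1}$, then $P$ and $Q$ give the same law to trajectories of length $T$ under two suitable $(6SA)^{-1}$-exploring designs.
\end{prop}

\section{Practical Considerations}

\textbf{What else is identified:} Suppose the models are identified and regular. By \eqref{eq:score}, the probability of label $j$ together with a prefix $(h,a)$ of length at most $T-2$ is the mean of $(1+g_j^P)/2$ times the indicator of that prefix. So the mixture weights and the policies up to time $T-2$ are identified too. In the setting of Theorem~\ref{thm:main}(b), an open set of models fits the data with the same $\nu$. The population value of a target policy is then identified only if it is constant in the models, since over a finite horizon it is a polynomial in them.

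\textbf{Conditioning:} We prove that $\kappa$ and $\Lambda$ are finite for almost every mixture below the threshold. We do not bound them in terms of $K,S$ and $A$, and they can be large. Assumption~\ref{as:visible} also asks for coverage of every pair and for one pair that separates all labels. When the policies are known to be Markov, the bounds of \citet{ktt} may therefore be preferable.

\section{Discussion}

When policies can use both the label and the history, the number of MDPs that can be recovered exactly is governed by the numbers of actions and successors. Below $K^*$, more trajectories of a fixed length remove all error. From $K^*$ on, an ambiguity of size $e^{-\Theta(T)}$ remains however many trajectories are collected.

\subsection{Future Work}

\textbf{Unequal branching:} If $|B(x)|$ varies with $x$, some states can have $W_s=\R\one$ while others do not. We do not know the generic criterion in that case.

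\textbf{Minimal length:} We have not shown that six transitions are necessary in Theorem~\ref{thm:short}, and the exponents $c$ and $C$ in Theorem~\ref{thm:main}(b) do not match.

\begin{thebibliography}{99}
\bibitem[Aumann and Maschler(1995)]{am} R.~Aumann and M.~Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem[Bonhomme et~al.(2023)]{bdg23} S.~Bonhomme, K.~Dano and B.~Graham. Identification in a binary choice panel data model with a predetermined covariate. arXiv:2301.05733, 2023.
\bibitem[Bonhomme et~al.(2025)]{bdg25} S.~Bonhomme, K.~Dano and B.~Graham. Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569, 2025.
\bibitem[Chamberlain(2022)]{chamberlain} G.~Chamberlain. Feedback in panel data models. \emph{Journal of Econometrics}, 2022.
\bibitem[Gupta et~al.(2016)]{gkv} R.~Gupta, R.~Kumar and S.~Vassilvitskii. On mixtures of Markov chains. \emph{NeurIPS}, 2016.
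\bibitem[Hu and Shum(2012)]{hs} Y.~Hu and M.~Shum. Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics}, 2012.
\bibitem[Kasahara and Shimotsu(2009)]{ks} H.~Kasahara and K.~Shimotsu. Nonparametric identification of finite mixture models of dynamic discrete choices. \emph{Econometrica}, 2009.
\bibitem[Kausik et~al.(2023)]{ktt} C.~Kausik, K.~Tan and A.~Tewari. Learning mixtures of Markov chains and MDPs. \emph{ICML}, 2023. arXiv:2211.09403.
\bibitem[Lee et~al.(2026)]{lee} J.~Lee, Y.~Jedra, A.~Prouti\`ere and S.-Y.~Yun. Near-optimal clustering in mixture of Markov chains. \emph{AISTATS}, 2026. arXiv:2506.01324.
\bibitem[Miao et~al.(2018)]{miao} W.~Miao, Z.~Geng and E.~Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 2018.
\bibitem[Paz(1971)]{paz} A.~Paz. \emph{Introduction to Probabilistic Automata}. Academic Press, 1971.
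\bibitem[Spaeh and Tsourakakis(2023)]{st} F.~Spaeh and C.~Tsourakakis. Learning mixtures of Markov chains with quality guarantees. arXiv:2302.04680, 2023.
\bibitem[Tennenholtz et~al.(2020)]{tsm} G.~Tennenholtz, U.~Shalit and S.~Mannor. Off-policy evaluation in partially observable environments. \emph{AAAI}, 2020.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:generic}}

Since $K\ge2$, the condition $K<K^*$ is equivalent to $A(K-b)_+<K-1$. Also, $b<K^*\le2b-1$.

\subsection{One transition}

\begin{lemma}\label{lem:one}
For almost every $P$, each $M_x$ has rank $\min(b,K)$, and
\[
\dim W_s=1+\big(K-1-A(K-b)_+\big)_+\quad\text{for every }s.
\]
If $K<K^*$, each $W_s$ also contains a vector with pairwise distinct entries.
\end{lemma}

\begin{proof}
The rows of $M_x$ sum to $\one$. So $R_x$ is spanned by $\one$ and any $b-1$ of the rows, and those rows, over all $x$, are coordinates on $\cP$. Lebesgue measure and Gaussian measure have the same null sets. It therefore suffices to prove the claims almost surely when these rows are independent standard Gaussian vectors.

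In that case the spaces $R_{s,a}\cap\one^\perp$ are independent, uniformly random subspaces of codimension $(K-b)_+$ in the $(K-1)$-dimensional space $\one^\perp$. This gives the rank. Their intersection has dimension $(K-1-A(K-b)_+)_+$ almost surely, which gives $\dim W_s$.

The law of the intersection is invariant under rotations of $\one^\perp$. If it is nonzero, it is thus almost surely contained in none of the hyperplanes $\{\phi_i=\phi_j\}$. A real subspace that lies in a finite union of hyperplanes lies in one of them, so the last claim follows.
\end{proof}

If $K\ge K^*$, then $K>b$, and Lemma~\ref{lem:one} proves part (b).

\subsection{Two transitions}

\begin{lemma}\label{lem:two}
If $K<K^*$, then for almost every $P$ we have $\sum_{y\in B(x)}D_{x,y}W_y=\R^K$ for every $x$.
\end{lemma}

\begin{proof}
Fix $x=(s,a)$ and distinct states $y_1,\dots,y_{b-1}\in B(x)\setminus\{s\}$. The spaces $W_{y_i}$ do not depend on the transitions out of $s$. Fix all transitions out of the other states. By Lemma~\ref{lem:one}, outside a null set each $W_{y_i}$ contains $\one$ and a vector $\phi^i$ with distinct entries.

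The vectors $p^i=(P_k(y_i\mid x))_{k\le K}$ for $i\le b-1$ are still free. The sum in the lemma contains the $2(b-1)$ vectors $p^i$ and $p^i\circ\phi^i$, where $\circ$ is the entrywise product. The $K\times K$ minors of the matrix with these columns are polynomials in the $p^i$. We show that one of them is nonzero.

Since $K<K^*\le2b-1$, we have $K\le2(b-1)$. So the labels can be partitioned into $b-1$ possibly empty sets of size at most two. Let $p^i$ be the indicator of the $i$th set. The entries of $\phi^i$ are distinct, so $p^i$ and $p^i\circ\phi^i$ span all vectors supported on that set, and the matrix has rank $K$. A nonzero polynomial vanishes only on a null set, and Fubini's theorem finishes the proof.
\end{proof}

\subsection{Regularity}

Let $K<K^*$. The conclusion of Lemma~\ref{lem:two} makes \eqref{eq:system} solvable. Indeed, for each $a$ we can write $(\sigma_{jk})_k=\sum_yD_{(s,a),y}\phi(a,y)$ with $\phi(a,y)\in W_y$. For each $a'$ we have $W_y\subseteq R_{y,a'}$, so $\phi(a,y)$ is a combination of the rows of $M_{y,a'}$. Its coefficients are $g(s,a,y,a',\cdot)$.

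Write any one of these finitely many systems as $H(Q)v=\sigma$, where $H$ is affine in $Q$ and $\sigma$ is constant. Almost every $P$ is an interior point of $\cP$ at which $H$ attains its maximal rank over $\cP$. Near such a point the rank is constant, so the pseudoinverse $H(Q)^+$ is smooth. The identity $H(Q)H(Q)^+\sigma=\sigma$ holds for almost every $Q$, hence throughout this neighbourhood by continuity. The minimum-norm solution $H(Q)^+\sigma$ is bounded and Lipschitz on a smaller ball. Taking $\kappa$ and $\Lambda$ large enough proves part (a). \qed

\section{Proof of Theorem~\ref{thm:nonid}}

Put $\epsilon=\|Q-P\|$. All vector norms in this section are $\ell_1$ norms.

\subsection{A surjective map}

For a state $s$, define
\[
\begin{aligned}
E_s&=\Big\{\big(v,(z_a)_a\big):\ v\in\R^K,\ z_a\in V_{s,a},\ \one^\top v=\sum_a\one^\top z_a\Big\},\\
\Psi_s^Q\big((v_a)_a\big)&=\Big(\sum_av_a,\ (M^Q_{s,a}v_a)_a\Big),\qquad v_a\in\R^K.
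\end{aligned}
\]
The columns of $M^Q_{s,a}$ lie in $V_{s,a}$ and sum to one, so $\Psi_s^Q$ maps into $E_s$.

The map $\Psi_s^P$ is onto. Given $(v,(z_a)_a)\in E_s$, choose $v_a$ with $M_{s,a}v_a=z_a$. Then $v-\sum_av_a\in\one^\perp$. Opacity gives
\[
\one^\perp=W_s^\perp=\sum_a\ker M_{s,a},
\]
so this remainder can be distributed among the $v_a$ without changing any $z_a$.

The space $E_s$ does not depend on $Q$, and $\Psi_s^Q$ is continuous in $Q$. Hence there are $\epsilon_0>0$ and $L\ge1$, depending only on $P$, such that for $\epsilon\le\epsilon_0$ every $\Psi_s^Q$ has a right inverse of norm at most $L$.

\subsection{Constructing the rival}

Let $u(h)\in\R^K$ have entries $\Pr(k,h)$ in the true mixture, define $u(ha)$ in the same way, and put $\mu=\one^\top u$. If $h$ ends in $s$, then
\[
u(h)=\sum_au(ha),\qquad u(hay)=D_{(s,a),y}\,u(ha).
\]
We construct vectors $u'$ that satisfy these relations with $Q$ in place of $P$, and that have $\one^\top u'=\mu$.

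Start with $u'(s_0)=u(s_0)$. Suppose $u'(h)$ is defined and $\one^\top u'(h)=\mu(h)$. Then $\tau=(u'(h),(M_{s,a}u(ha))_a)$ lies in $E_s$, and
\[
\big\|\tau-\Psi_s^Q\big((u(ha))_a\big)\big\|\le\|u'(h)-u(h)\|+\epsilon\mu(h).
\]
Applying the right inverse to this difference gives vectors $u'(ha)$ with $\Psi_s^Q((u'(ha))_a)=\tau$ and
\begin{equation}\label{eq:step}
\sum_a\|u'(ha)-u(ha)\|\le L\big(\|u'(h)-u(h)\|+\epsilon\mu(h)\big).
\end{equation}
In particular $\sum_au'(ha)=u'(h)$. Put $u'(hay)=D^Q_{(s,a),y}u'(ha)$. Then
\[
\one^\top u'(hay)=\big(M^Q_{s,a}u'(ha)\big)_y=\big(M_{s,a}u(ha)\big)_y=\mu(hay),
\]
so the induction continues.

\subsection{Positivity}

Let $\delta_t$ be the sum of $\|u'(h)-u(h)\|$ over histories of length $t$. We have
\[
\sum_y\|u'(hay)-u(hay)\|\le\|u'(ha)-u(ha)\|+\epsilon\mu(ha).
\]
With \eqref{eq:step}, this gives $\delta_{t+1}\le L(\delta_t+\epsilon)+\epsilon$. Since $\delta_0=0$, it follows that $\delta_t+\epsilon\le(3L)^t\epsilon$. So every entry of $u'-u$ up to length $T$ has absolute value at most $(3L)^T\epsilon$.

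Every entry of $u$ up to length $T$ is at least $\rho(\rho p_{\min})^T$. For a large enough $C$, the bound $\epsilon\le e^{-CT}$ therefore gives $\epsilon\le\epsilon_0$ and $u/2\le u'\le3u/2$ entrywise. The policies
\[
\pi'_k(a\mid h)=u'_k(ha)/u'_k(h)
\]
are then at least $\rho/3$. Together with $\nu$ and $Q$, they generate the joint probabilities $u'$, and hence the trajectory law $\mu$. \qed

\section{Proof of Theorem~\ref{thm:est}}

We use two facts that hold under every design. First, whether the first visit to $x$ occurs at time $t$ is decided before $s_{t+1}$ is drawn. Summing over $t$ gives
\begin{equation}\label{eq:first}
\E\big[\ind{k=j}\,I_x\,(\e_{Y_x}-P_j(\cdot\mid x))\big]=0.
\end{equation}

Second, call a labeled trajectory \emph{bad} if $\hat p$ is undefined or $\|\hat p-P_k(\cdot\mid x_*)\|_2>\Delta/10$, and \emph{good} otherwise. Given the label, the successors of $x_*$ can be read in order from an i.i.d.\ sequence drawn in advance. The empirical distribution of its first $m$ terms has expected $\ell_2$ error at most $m^{-1/2}\le\Delta/20$. By McDiarmid's inequality, the error exceeds $\Delta/10$ with probability at most $e^{-m\Delta^2/400}\le\eta/2$. Hence
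\begin{equation}\label{eq:bad}
\Pr(\text{bad})\le\eta.
\end{equation}

\subsection{Every rival is close}

We prove (a). Let $Q\in\cI_T$. The two mixtures give the trajectory the same law, so we can couple them to have one trajectory, a true label $k$ and a rival label $k'$. The proof of \eqref{eq:bad} used only the lower bound on the number of visits to $x_*$, which is a property of the trajectory law. So the trajectory is bad for the rival with probability at most $\eta$ as well.

Consider the outcomes that are good for both mixtures. Two of them with the same $k'$ have vectors $\hat p$ within $\Delta/5$ of each other. Two with different $k$ have vectors at least $4\Delta/5$ apart. So on these outcomes $k$ is a function of $k'$. Every value of $k$ occurs among them, because $\Pr(k=j)\ge\alpha>2\eta$. There are only $K$ rival labels, so this function is a bijection. After relabeling, $\Pr(k\ne k')\le2\eta$.

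Applying \eqref{eq:first} to each mixture gives
\[
\begin{aligned}
\E\big[\ind{k'=j}I_x(\e_{Y_x}-Q_j(\cdot\mid x))\big]&=0,\\
\E\big[\ind{k=j}I_x(\e_{Y_x}-Q_j(\cdot\mid x))\big]&=\alpha_{j,x}\big(P_j(\cdot\mid x)-Q_j(\cdot\mid x)\big).
\end{aligned}
\]
The left sides differ by at most $4\eta$ in $\ell_1$, so $\|P-Q\|\le4\eta/\alpha$. \qed

\subsection{Properties of the weights}

From now on $P$ is regular and \eqref{eq:tuning} holds. Put $r=1/(n\Lambda)$, so that $\eta=\alpha r/200$. Hoeffding's inequality gives $\theta\le e^{-n/(8\kappa^2)}\le\eta\le1/4$. For a labeled trajectory, let
\[
\omega_j=\big|\Maj(z_j^P)-\ind{k=j}\big|.
\]
This is the probability that the majority of the coins answers the question ``is $k=j$?'' wrongly.

\begin{lemma}\label{lem:weights}
Let $Q\in\cP$ satisfy $\|Q-P\|\le r$.
\begin{enumerate}
\item[(i)] Under the kernels $Q$ and any design, $\E[G_j^Q\mid k,\Omega_1]=\ind{k=j}$. Under $P$, we have $\E\omega_j=\theta$.
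\item[(ii)] We have $|G_j^P|\le2$ and $|G_j^P-\ind{k=j}|\le2(\omega_j+\theta)$.
\item[(iii)] We have $|G_j^Q-G_j^P|\le4\omega_j\|Q-P\|/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:score}, given the label and everything before block $i$, the mean of $z^Q_{j,i}$ is $\frac12+\frac{\sigma_{jk}}{4\kappa}$. The function $\Maj$ is affine in each coordinate. Taking conditional expectations from the last block backwards therefore replaces each coordinate by this constant. Since $n$ is odd, the result is $1-\theta$ if $k=j$ and $\theta$ otherwise. Both claims follow.

(ii) We have $|G_j^P|\le(1-\theta)/(1-2\theta)$ and $|G_j^P-\ind{k=j}|=|\omega_j-\theta|/(1-2\theta)$. Now use $\theta\le1/4$.

(iii) Put $\gamma=\Lambda\|Q-P\|\le1/n$. All biases lie in $[1/4,3/4]$, and replacing $P$ by $Q$ moves each by at most $\gamma/4$. So the probability of any sequence of $n$ coin outcomes is multiplied by a factor in
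\[
[(1-\gamma)^n,(1+\gamma)^n]\subseteq[1-2n\gamma,\,1+2n\gamma].
\]
Summing over the sequences with the wrong majority gives $|\Maj(z_j^Q)-\Maj(z_j^P)|\le2n\gamma\omega_j$. Divide by $1-2\theta\ge1/2$.
\end{proof}

\subsection{Exact identification}

We prove (b). Let $Q\in\cI_T$. By (a) we may relabel it so that $\|Q-P\|\le4\eta/\alpha\le r$. The vector
\[
\E\big[G_j^QI_x(\e_{Y_x}-Q_j(\cdot\mid x))\big]
\]
depends only on the trajectory law. Computed under the rival, it is zero by Lemma~\ref{lem:weights}(i) and \eqref{eq:first}. Computed under the truth, it equals
\[
\alpha_{j,x}\big(P_j(\cdot\mid x)-Q_j(\cdot\mid x)\big)+\E\big[(G_j^Q-G_j^P)I_x(\e_{Y_x}-Q_j(\cdot\mid x))\big].
\]
By Lemma~\ref{lem:weights}(iii), the second term has $\ell_1$ norm at most $8\theta\|Q-P\|/r\le\alpha\|Q-P\|/25$. Maximizing over $j$ and $x$ gives $\|Q-P\|\le\|Q-P\|/25$, so $Q=P$. \qed

\subsection{The finite-sample bound}

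We prove (c).

\textbf{1. Concentration.} With probability at least $1-\delta$, the following hold for all $j$ and $x$, where $C_1$ is universal:
\begin{gather}
\hE\,\ind{\text{bad}}\le2\eta,\qquad \hE\,\omega_j\le2\eta,\qquad \hE\big[\ind{k=j}I_x\big]\ge\tfrac34\alpha_{j,x},\label{eq:good1}\\
\big\|\hE\big[G_j^PI_x(\e_{Y_x}-P_j(\cdot\mid x))\big]\big\|_1\le C_1\sqrt{\alpha_{j,x}\ell/N}.\label{eq:good2}
\end{gather}
The bounds \eqref{eq:good1} are Chernoff bounds for variables in $[0,1]$, since $N\eta$ is at least a large multiple of $\ell$. For \eqref{eq:good2}, Lemma~\ref{lem:weights}(ii) gives
\[
\E[(G_j^P)^2I_x]\le2\,\E[|G_j^P|I_x]\le2(\alpha_{j,x}+4\theta)\le4\alpha_{j,x}.
\]
The inner product of $G_j^PI_x(\e_{Y_x}-P_j(\cdot\mid x))$ with a fixed sign vector thus has mean zero, absolute value at most $4$, and variance at most $16\alpha_{j,x}$. Apply Bernstein's inequality, use $N\alpha\ge\ell$, and take a union bound over the $2^bKSA$ choices of sign vector, $j$ and $x$. The rest of the proof is deterministic on this event.

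\textbf{2. Clustering.} Each label has at least $(\frac34\alpha-2\eta)N>2\eta N$ good trajectories, and these lie within $\Delta/5$ of each other. Suppose that in each earlier round, the good trajectories removed were exactly those of one label. The centre chosen next then has more than $2\eta N$ members within $\Delta/5$, so one of those is good. Let $j$ be its label. The centre is within $3\Delta/10$ of $P_j(\cdot\mid x_*)$. It is therefore within $2\Delta/5$ of every good trajectory with label $j$, and at least $3\Delta/5$ from every other good trajectory. By induction, after relabeling, the clusters agree with the labels on all good trajectories.

\textbf{3. One M-step.} Suppose that weights $w_j$ satisfy $\hE|w_j-G_j^P|\le\zeta\le\alpha/8$ for all $j$. Lemma~\ref{lem:weights}(ii) and \eqref{eq:good1} give $\hE|G_j^P-\ind{k=j}|\le6\eta$. Hence
\[
\hE[w_jI_x]\ge\tfrac34\alpha_{j,x}-6\eta-\zeta\ge\tfrac12\alpha_{j,x}.
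\]
By \eqref{eq:good2},
\[
\big\|\hE[w_jI_x(\e_{Y_x}-P_j(\cdot\mid x))]\big\|_1\le C_1\sqrt{\alpha_{j,x}\ell/N}+2\zeta.
\]
So the output $Q^+$ of \eqref{eq:mstep} satisfies
\begin{equation}\label{eq:onestep}
\|Q^+-P\|\le\epsilon_N+\frac{4\zeta}{\alpha},\qquad\text{where }\epsilon_N=2C_1\sqrt{\frac{\ell}{\alpha N}}.
\end{equation}
The assumption on $N$ gives $\epsilon_N\le r/2$. Each $Q_j^+(\cdot\mid x)$ sums to one and is supported in $B(x)$, so $Q^+\in\cP$ whenever $\|Q^+-P\|\le r\le p_{\min}$.

\textbf{4. Iterating.} For the cluster indicators we can take $\zeta=2\eta+6\eta$, so \eqref{eq:onestep} gives $\|Q^{(0)}-P\|\le r$. If $\|Q-P\|\le r$, then by Lemma~\ref{lem:weights}(iii) the weights $G_j^Q$ allow
\[
\zeta=8\eta\|Q-P\|/r=\alpha\|Q-P\|/25.
\]
This holds for all such $Q$ simultaneously, so the iterates may depend on the data. Thus
\[
\|Q^{(i+1)}-P\|\le\epsilon_N+\tfrac12\|Q^{(i)}-P\|\le r.
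\]
It follows that $\|Q^{(i)}-P\|\le2^{-i}r+2\epsilon_N$. Taking $i=\lceil\log_2N\rceil$ proves (c). \qed

\section{Proof of Theorem~\ref{thm:short}}\label{app:short}

We first check that $t_*\le S+2$. There are $S(Ab)^3$ histories of length three, so some state $y$ is the endpoint of at least $(Ab)^3$ of them. Given $s$, append to each a fixed path of length at most $S-1$ from $y$ to $s$, and extend it backwards to length $S+2$. The resulting histories are distinct.

It suffices to treat $T=t_*+3$. A \emph{continuation} of a pair $x$ is a sequence of three transitions beginning with $x$, and there are $A^2b^3$ of them. For a single kernel $q$, let $\cL_x(q)$ be the linear span of the laws of the continuation under $q$ and all policies. Put $\cL_x(Q)=\sum_k\cL_x(Q_k)$.

The finitely many deterministic policies already span $\cL_x(q)$. So $\dim\cL_x(Q)$ is the rank of a matrix whose entries are polynomials in $Q$. Fix a simple directed cycle, with an action for each of its edges. Almost every $P$ has the following properties, which we now assume:
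\begin{itemize}
\item $P$ is regular;
\item $P$ maximizes $\dim\cL_x$ over $\cP$ for every $x$;
\item the product of the matrices $D_{x,y}$ along the cycle has distinct diagonal entries.
\end{itemize}

\subsection{The data determine the spaces $\cL_x(P)$}

Fix $x=(s,a)$. For each history $h$ of length $t_*$ ending in $s$, let $\mu_h$ be the vector of probabilities of observing $h$ followed by each continuation of $x$. It lies in $\cL_x(P)$, and its entries are polynomials in the design.

For some design the vectors $\mu_h$ span $\cL_x(P)$. To see this, pick a basis in which each element is the continuation law of one label under one policy. It has at most $A^2b^3$ elements, so each can be assigned its own history $h$. Use a uniform $\nu$ and uniform policies before time $t_*$. At $h$, let the assigned label play $a$ and then follow the assigned policy, and let all other labels play a different action. Then $\mu_h$ is a positive multiple of the assigned basis element.

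A minor that is nonzero for one design is nonzero for almost every design. So for almost every design the $\mu_h$ span $\cL_x(P)$, for every $x$. If $Q$ is a rival, the same vectors lie in $\cL_x(Q)$. Hence $\cL_x(P)\subseteq\cL_x(Q)$, and maximality of the dimension gives
\begin{equation}\label{eq:equal}
\cL_x(Q)=\cL_x(P)\quad\text{for all }x.
\end{equation}

\subsection{These spaces determine the models}

Let $\Gamma_s=((1+g_j^P)/2)_{j\le K}$, viewed as an $\R^K$-valued function of two transitions from $s$. By \eqref{eq:score}, its mean under $P_k$ is $\e_k$ for every policy.

Let $q$ be any one of the rival's kernels, let $x=(s,a)$, and let $\pi$ be a policy for the continuation of $x$. Such a policy consists of one two-step policy $\pi_y$ for each $y\in B(x)$, and these can be chosen independently. By \eqref{eq:equal}, the continuation law under $q$ and $\pi$ is a linear combination $\sum_ic_i\lambda_i$, where $\lambda_i$ is a continuation law under some $P_{k_i}$. Put $v(x,\pi)=\sum_ic_i\e_{k_i}$.

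We integrate three functions against this identity: the constant $1$, the function $\Gamma_s$ of the first two transitions, and the function $\Gamma_y$ of the last two transitions multiplied by the indicator that the first successor is $y$. This gives
\begin{equation}\label{eq:three}
\one^\top v(x,\pi)=1,\qquad v(x,\pi)=\E_q^{\pi}[\Gamma_s\mid x],\qquad D_{x,y}\,v(x,\pi)=q(y\mid x)\,\E_q^{\pi_y}[\Gamma_y].
\end{equation}

Since $D_{x,y}$ is invertible and $v(x,\pi)\ne0$, we have $q(y\mid x)>0$ for all $y\in B(x)$. The third identity shows that $v(x,\pi)$ is determined by any single $\pi_y$. There are at least two successors, so $v(x,\pi)$ does not depend on $\pi$ at all. The same identity then shows that $v_y:=\E_q^{\pi_y}[\Gamma_y]$ does not depend on $\pi_y$. This applies to every state $y$, since every state is a successor of some pair. The second identity now reads $v(x,\pi)=v_s$, and so
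\begin{equation}\label{eq:eigen}
D_{(s,a),y}\,v_s=q(y\mid s,a)\,v_y,\qquad \one^\top v_s=1,\qquad\text{for all }s,\ a,\ y\in B(s,a).
\end{equation}

We finish with an eigenvector argument of the kind used by \citet{ks} and \citet{hs}. Multiply \eqref{eq:eigen} along the fixed cycle, starting from one of its states $s$. This shows that $v_s$ is an eigenvector of a diagonal matrix with distinct entries, so $v_s=\e_k$ for some $k$. Then \eqref{eq:eigen} gives $v_y=\e_k$ and $q(y\mid s,a)=P_k(y\mid s,a)$ for all $a$ and $y\in B(s,a)$. By strong connectivity, $q=P_k$.

So every rival kernel is one of the true kernels. Suppose some $P_k$ were missing from $Q$. The $k$th coordinate of $\Gamma_s$ would then integrate to zero against all of $\cL_{s,a}(Q)$, although it has mean one under $P_k$. This contradicts \eqref{eq:equal}. The $P_k$ are distinct, so $Q$ is a relabeling of $P$. \qed

\section{Proof of Proposition~\ref{prop:swap}}

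Treat the label as a sign, and take $\nu$ uniform in both mixtures. At a history $h$, let $v$ and $v'$ be the posterior means of the label under $P$ and under $Q$. Both start at $0$. Put $\lambda_1=1/2$ and $\lambda_a=1/(2(A-1))$ for $a\ne1$, and define
\[
(v_a,v'_a)=\begin{cases}(v-v',\ v'-v)&\text{if }a=1,\\ (v+v',\ v+v')&\text{if }a\ne1.\end{cases}
\]
Then $\sum_a\lambda_av_a=v$ and $\sum_a\lambda_av'_a=v'$. As long as all these numbers lie in $[-1/2,1/2]$, the formulas
\[
\pi_\pm(a\mid h)=\lambda_a\frac{1\pm v_a}{1\pm v},\qquad \pi'_\pm(a\mid h)=\lambda_a\frac{1\pm v'_a}{1\pm v'}
\]
define policies whose probabilities are at least $1/(6A)$.

In both mixtures, action $a$ has probability $\lambda_a$ given $h$. The posterior means after it are $v_a$ and $v'_a$. Let $\beta'$ be the analogue of $\beta$ for $Q$, so $\beta'=-\beta$ at action $1$ and $\beta'=\beta$ elsewhere. The next state has law $\bar P(1+v_a\beta)$ under $P$ and $\bar P(1+v'_a\beta')$ under $Q$, and these are equal. So the two trajectory laws agree step by step.

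It remains to check the range. A transition changes $v_a$ to $(v_a+\beta)/(1+v_a\beta)$, whose absolute value is at most $|v_a|+|\beta|$. The same holds for $v'_a$. By induction, $\max(|v|,|v'|)\le(2^t-1)\|\beta\|_\infty$ at time $t$. Every number used before time $T$ therefore has absolute value at most $2^T\|\beta\|_\infty\le1/2$. \qed

\end{document}
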